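# A Short Proof of the Sufficient Cause Theorem for Causal Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meek's Sufficient Cause theorem gives a condition under which an edge learned from a partially observed dynamic process is causal. We prove it by examining a single edge of a connecting path, and we strengthen its conclusion from cause to direct cause. The theorem depends on a definition that appears to be misprinted. We prove the statement with the definition as printed. With the misprint repaired, we show that it holds after one additional independence test and can fail without that test.

## 1 Introduction

The history of one process can help to predict another, in the sense of Granger (1969), merely because something unobserved drives both. Meek (2014) asked when this explanation can be excluded. His Causal Analysis (CA) algorithm builds a directed graph from process independence statements. His main result, the Sufficient Cause theorem (his Theorem 3), says that a learned edge $a\to b$ is causal if the reverse edge is absent and the learned graph has no "potential indirect inducing path" into $b$.

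Meek approaches this theorem through two lemmas, stated without proof. One characterizes inseparability by inducing paths, and the other describes the trace that an inducing path leaves in the learned graph. Later work offers a route through latent projections (Mogensen and Hansen 2020; Mogensen 2020).

Our proof needs neither construction. We divide the observed vertices into two parts that share no latent direct cause, with $a$ in one part and $b$ in the other. Each vertex of a connecting path is assigned to the part containing a nearest observed descendant. Some edge of the path must cross between the parts, and the tail of that edge can only be $a$.

Section 2 gives this argument as Lemma 1, and Section 3 applies it to the algorithm. The entire proof of the Sufficient Cause theorem consists of Lemmas 1 and 2 and the proof of Theorem 2. It uses no outside results. The same lemmas handle complete observation and causal sufficiency (Section 3.2). Section 4 compares the argument with earlier work.

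## 2 Graphical Separation

Let $\mathcal G=\langle\mathcal L,\mathcal E\rangle$ be a finite directed graph, possibly with cycles and self-edges. The *tail* of an edge $t\to h$ is $t$. The notation $x\leftrightarrow y$ means that both $x\to y$ and $y\to x$ are present. Every vertex counts as its own ancestor and descendant.

A *path* is a sequence of vertices, not necessarily distinct, with a specified edge of either direction between each consecutive pair. It is *non-trivial* if it has an edge. An interior vertex of a path is a *collider* if both neighboring edges point into it, and a *non-collider* otherwise. A path is *open* given $C$ if each collider is an ancestor of a member of $C$ and no non-collider belongs to $C$. As usual, endpoints do not block a path.

Let $\mathcal G^b$ be obtained from $\mathcal G$ by deleting the edges $b\to x$ with $x\ne b$. For $a\notin C$, the δ\*separation statement $\delta(a,C,b)$ says that $\mathcal G^b$ has no non-trivial path from $a$ to $b$ that is open given $C$.

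Fix a set $\mathcal O\subseteq\mathcal L$ of *observed* vertices, and call the others *latent*. A vertex $x$, observed or not, is a *cause* of $y$ if a non-trivial directed path leads from $x$ to $y$ in $\mathcal G$. It is a *direct cause* if some such path has no observed interior vertex. Two distinct observed vertices are *confounded* if some latent vertex is a direct cause of both. A set $K\subseteq\mathcal O$ is *closed* if no member of $K$ is confounded with a member of $\mathcal O\setminus K$.

**Lemma 1.** *Let $K$ be closed, $b\in K$, $a\in\mathcal O\setminus K$ and $C\subseteq\mathcal O\setminus\{a\}$. Suppose that $C\cup\{a,b\}$ contains $K$ and every observed direct cause of a member of $K$. If $\neg\delta(a,C,b)$, then $a$ is a direct cause of a member of $K$.*

**Proof of Lemma 1:** Let $p$ be a path from $a$ to $b$ in $\mathcal G^b$ that is open given $C$. Following the arrows of $p$ from any of its vertices leads to an endpoint or a collider, so every vertex $v$ of $p$ has an observed descendant. Choose a nearest one, $v^*$. Then $v^*=v$ if $v$ is observed, and $v$ is a direct cause of $v^*$ otherwise.

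Since $a^*\notin K$ and $b^*\in K$, some edge $t\to h$ of $p$ has exactly one of $t^*,h^*$ in $K$. Its tail $t$ is a direct cause of $h^*$. If $t$ were latent, then $t^*$ and $h^*$ would be confounded, which is impossible because $K$ is closed. So $t=t^*$ is observed, and it either lies in $K$ or is a direct cause of $h^*\in K$. Hence $t\in C\cup\{a,b\}$.

Now $t\ne b$, because $t\ne h$ and the edge belongs to $\mathcal G^b$. If also $t\ne a$, then $t$ is a non-collider in $C$ and blocks $p$. Therefore $t=a$, and so $h^*\in K$. ∎

## 3 Learning Causes from a Process

We follow Meek in accessing a process only through an oracle. The statement $PI(a,C,b)$ says that, given the history of the event types in $C$, the process for $b$ does not depend on the history of $a$. Throughout this section we make his two assumptions:

- *Causal factorization:* $\delta(a,C,b)\Rightarrow PI(a,C,b)$.
- *Causal dependence:* $PI(a,C,b)\Rightarrow\delta(a,C,b)$.

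The CA algorithm starts with the complete directed graph on $\mathcal O$. For an edge $x\to y$, it tries sets $C$ of increasing size drawn from the other current parents of $y$, and deletes the edge if $PI(x,C,y)$ holds. Let $\mathcal G'$ be the output, and let $\pi_y$ be the set of parents of $y$ in $\mathcal G'$. Our proofs use only two properties of the algorithm.

- **(R)** If $x\to y$ is removed, then $PI(x,C,y)$ for some $C\subseteq\mathcal O\setminus\{x\}$.
- **(S)** If $x\to y$ survives, then $\neg PI(x,C,y)$ for every $C\subseteq\pi_y\setminus\{x\}$.

Property (S) holds because parent sets only shrink, so each such $C$ has been tried.

Taken literally, Meek's pseudocode tries only one set size for each edge. It could then keep $a\to b$ for the fully observed graph $a\leftarrow c\to b$, contrary to his Theorem 1. We read it as trying all sizes, in agreement with his comparison to the PC algorithm and with Mogensen (2023, Section 5.2).

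### 3.1 Edges that are never removed

**Lemma 2.** *Let $x,y$ be distinct observed vertices. If $x$ is a direct cause of $y$, then $x\to y$ in $\mathcal G'$. If $x$ and $y$ are confounded, then $x\leftrightarrow y$ in $\mathcal G'$.*

**Proof of Lemma 2:** The hypothesis supplies a path $x\to\cdots\to y$ or $x\leftarrow\cdots\leftarrow u\to\cdots\to y$ whose interior is latent. This path lies in $\mathcal G^y$ and has no collider, so it is open given every $C\subseteq\mathcal O\setminus\{x\}$. By causal dependence and (R), the edge $x\to y$ survives. In the confounded case, so does $y\to x$ by symmetry. ∎

### 3.2 Causal sufficiency

We first illustrate the lemmas with a closed set consisting of one vertex.

**Theorem 1 (Unconfounded Effect).** *Let $a,b\in\mathcal O$ be distinct, and suppose that $b$ is confounded with no observed vertex. Then $a\to b$ in $\mathcal G'$ if and only if $a$ is a direct cause of $b$.*

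**Proof of Theorem 1:** By Lemma 2, $\pi_b$ contains every observed direct cause of $b$ other than $b$. Conversely, let $a\in\pi_b$ and $C=\pi_b\setminus\{a,b\}$. Property (S) and causal factorization give $\neg\delta(a,C,b)$. Apply Lemma 1 with $K=\{b\}$. ∎

If all common causes of observed vertices are observed, then no pair is confounded. Theorem 1 therefore gives Meek's Complete Observations and Causal Sufficiency theorems for edges between distinct vertices.

The self-edge at $b$ is also decided correctly whenever all parents of $b$ in $\mathcal G$ are observed. If $b\to b$ is in $\mathcal G$, it is an open path given any conditioning set and survives. Otherwise, the last edge of any non-trivial path from $b$ to $b$ in $\mathcal G^b$ has its tail in $\pi_b\setminus\{b\}$. That set blocks the path, and $b\to b$ is removed. In particular, $\mathcal G'=\mathcal G$ when $\mathcal O=\mathcal L$.

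### 3.3 Causal insufficiency

We now allow arbitrary latent vertices. Meek's Sufficient Cause theorem asserts that $a$ is a cause of $b$ if the subgraph of $\mathcal G'$ on $\{a,b\}$ is $a\to b$ and $\mathcal G'$ has no potential indirect inducing path into $b$. Such a path consists of a chain

$$c_1\leftrightarrow\cdots\leftrightarrow c_n\leftrightarrow b,\qquad n\ge1,\quad c_i\in\mathcal O\setminus\{a,b\},$$

together with an edge out of $a$. (The original has $\mathcal O\setminus\{a,c\}$ in one place, with $c$ undefined.)

In the printed definition, the edge out of $a$ is $a\to b$. Since this edge is assumed anyway, the printed hypothesis is condition (i) below. The intended edge was presumably $a\to c_1$, which gives the chain in condition (ii). One proof covers both.

**Theorem 2 (Sufficient Cause).** *Let $a,b\in\mathcal O$ be distinct, and suppose that $\mathcal G'$ contains $a\to b$ but not $b\to a$. Then $a$ is a direct cause of $b$, and hence a cause of $b$, under either of the following conditions.*

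*(i) No $c\in\mathcal O\setminus\{a,b\}$ has $c\leftrightarrow b$ in $\mathcal G'$.*

*(ii) $\mathcal G'$ has no chain $a\to c_1\leftrightarrow\cdots\leftrightarrow c_n\leftrightarrow b$ with $n\ge1$ and all $c_i\in\mathcal O\setminus\{a,b\}$, and $\neg PI(a,\mathcal O\setminus\{a,b\},b)$.*

**Proof of Theorem 2:** Let $K$ consist of $b$ and all vertices joined to $b$ in $\mathcal G'$ by a $\leftrightarrow$ chain that avoids $a$. Under either condition, $b$ is the only child of $a$ in $\mathcal G'$ that lies in $K$. Since $b\to a$ is absent, no $\leftrightarrow$ joins $K$ to its complement. By Lemma 2, $K$ is closed.

In case (i) we have $K=\{b\}$. Take $C=\pi_b\setminus\{a,b\}$, which meets the containment requirement of Lemma 1 by Lemma 2, and satisfies $\neg PI(a,C,b)$ by (S). In case (ii) take $C=\mathcal O\setminus\{a,b\}$. In both cases causal factorization gives $\neg\delta(a,C,b)$.

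By Lemma 1, $a$ is a direct cause of some $c\in K$. By Lemma 2, $a\to c$ is in $\mathcal G'$. Hence $c=b$. ∎

The test in (ii) asks for nothing beyond what an argument by inducing paths requires. Such an argument starts from the premise that $a$ is *$b$-unblockable*, meaning that $\neg\delta(a,C,b)$ for every $C\subseteq\mathcal O\setminus\{a,b\}$. We use just one instance of that premise. In particular, the test is redundant if the algorithm searches over all observed conditioning sets. By the proof of Lemma 2, every direct cause passes it.

When the search is confined to current parents, a surviving edge need not be unblockable. The test then cannot be dropped, even for the weaker conclusion that $a$ is a cause of $b$.

**Example 1.** Let $\mathcal O=\{a,b,d,e\}$, $\mathcal L=\mathcal O\cup\{u\}$ and

$$\mathcal E=\{e\to a,\ e\to d,\ d\to a,\ u\to d,\ u\to b\}.$$

Let the oracle answer according to $\delta$, so that both assumptions hold.

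A set $C\subseteq\mathcal O$ with $\delta(a,C,b)$ must contain $d$, to block $a\leftarrow d\leftarrow u\to b$. It must then contain $e$, to block $a\leftarrow e\to d\leftarrow u\to b$. But $\delta(e,\emptyset,b)$ holds, because $e$ and $b$ have no common ancestor. Suppose that the algorithm performs all tests of size zero first, or that it treats $e\to b$ before $a\to b$. Then $e$ is no longer a parent of $b$ when it is needed, and $a\to b$ survives.

The edges $e\to a$, $d\to a$ and $e\to d$ survive by Lemma 2. Inspecting the last edge of a path gives $\delta(b,\{d,e\},a)$ and $\delta(a,\emptyset,e)$, and inspecting the first gives $\delta(a,\{e\},d)$. By (S), the edges $b\to a$, $a\to e$ and $a\to d$ are removed.

Thus $\mathcal G'$ contains $a\to b$, lacks $b\to a$, and has no chain of the kind in (ii). Yet $a$ has no children in $\mathcal G$. The additional test detects the error, since $\delta(a,\{d,e\},b)$ holds. Condition (i) does not apply, since $d\leftrightarrow b$ in $\mathcal G'$.

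In Theorem 2 and Example 1, the hypothesis on the subgraph over $\{a,b\}$ disregards self-edges. If it is instead read as excluding $b\to b$, then no condition on chains is needed. A latent parent $u$ of $b$ would preserve that self-edge through the open path $b\leftarrow u\to b$. So under this reading $b$ is unconfounded, and Theorem 1 applies.

## 4 Discussion

The framework and the theorem are due to Meek (2014), whose separation criterion extends that of Didelez (2008). The first half of our Lemma 2 is the content of his Lemmas 3 and 4, and the second half is the general form of his Example 2. His Lemmas 6 and 7 adapt the inducing paths of Verma and Pearl (1990). They concern all conditioning sets at once and must keep track of which endpoint each collider is an ancestor of. Our Lemma 1 replaces both. We know of no published complete proof of the Sufficient Cause theorem, so we compare ours with this outline and with what can be assembled from later results.

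The closest later result is in the supplement to Mogensen (2020). It shows that a screening algorithm removes a false edge into any vertex that has no bidirected edge to another vertex in a directed mixed graph. This is the counterpart of Theorem 1, and it contains the idea of conditioning on the learned parents that we use in case (i). To apply it to a graph with explicit latent vertices, one forms the latent projection, invokes the theorem that projection preserves $\mu$-separation (Mogensen and Hansen 2020), and translates between separation criteria. Case (ii) requires in addition an analysis of collider paths, such as that of Eichler (2011).

The conditioning set in Lemma 1 is also familiar. Closed sets are unions of the c-components of Tian and Pearl (2002), also called districts. Conditioning on a district and its parents underlies the local Markov property of Richardson (2003). Our simplification lies in the proof: the map $v\mapsto v^*$ and one crossing edge do the work of both the projection theorem and the analysis of collider paths. There is no induction or rerouting of paths, and cycles and latent colliders need no separate treatment.

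It is well known that a search restricted to neighbors can miss separating sets when there are latent variables. This is the reason for the second search phase of the FCI algorithm (Spirtes, Glymour and Scheines 2001), which has a dynamic analogue in Mogensen, Malinsky and Hansen (2018). Example 1 shows that the phenomenon affects the Sufficient Cause criterion itself.

We leave two questions open.

- Which edges can be certified as causal from the CA output alone, with no further query to the oracle?
- Example 1 is stated at the level of the oracle, as is Meek's theorem. In which families of statistical processes does the same failure occur for generic parameters?
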